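# Analog versus Discrete Neural Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

DasGupta and Schnitger proved that the Boolean function "unary squaring" is computed by two sigmoid gates, but needs $\Omega(\log n)$ binary threshold gates, whatever the depth and the weights. We give a short, self-contained proof.

For the lower bound, the pigeonhole principle supplies blocks of input bits that all push each gate in the same direction. Switching these blocks on one at a time, we cross a parabola more often than a small threshold network can change its output.

## 1 Introduction

Can a network of smooth gates compute a Boolean function with far fewer gates than any network of threshold gates? We consider this question in the model of (Maass *et al.* 1991; DasGupta and Schnitger 1996), which we recall first.

**Definition 1.1** *Let $\gamma:\mathbb R\to\mathbb R$.*

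**(a)** *A $\gamma$-net is a directed acyclic graph with one sink. The sources hold the input bits. The other vertices are called gates, and their number is the size of the net. Each edge has a real weight and each gate has a real threshold.*

**(b)** *A gate forms the weighted sum of the values of its predecessors and subtracts its threshold. The sink outputs this number, and every other gate applies $\gamma$ to it.*

**(c)** *In a binary threshold network, every gate, including the sink, outputs 1 if this number is nonnegative and 0 otherwise.*

**Definition 1.2** *A $\gamma$-net accepts a set $A$ of binary inputs with separation $\varepsilon>0$ if, for some real $\tau$, its output is at least $\tau+\varepsilon$ on $A$ and at most $\tau-\varepsilon$ outside $A$.*

Sontag (1990) asked whether nets of constant size with the standard sigmoid $\sigma(z)=1/(1+e^{-z})$ compute Boolean functions that threshold networks of constant size cannot. For depth two, this was shown in (Maass *et al.* 1991). For arbitrary depth, it was shown in (DasGupta and Schnitger 1996) by means of the "unary squaring" language

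$$SQ_n=\{(x,y)\in\{0,1\}^n\times\{0,1\}^{n^2} : [x]^2\ge [y]\},$$

where $[z]$ is the number of ones in $z$. We reprove their theorem, with an explicit constant.

**Theorem 1.1** *Every binary threshold network accepting $SQ_n$ has more than $\frac13\log_2(n/3)$ gates, whereas a $\sigma$-net with two gates accepts $SQ_n$ with separation $\frac14$.*

Separations for other functions, by sigmoid nets whose size grows with $n$, appear in (Koiran 1996; Li *et al.* 2026).

The difficulty of Theorem 1.1 lies in the lower bound. The original proof, which is the only published one we know, first passes to the equation $[x]^2=[y]$. It then makes the gates constant one by one, on a shrinking domain governed by a three-part invariant. At each gate, the $x$-weights are brought to a common sign, and so are the $y$-weights. The longest part of the analysis treats the case where these two signs differ.

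Communication complexity suggests another route. When the bits are divided between two players, a threshold gate compares two numbers (Roychowdhury *et al.* 1994), and $[x]^2=[y]$ becomes a point-line incidence problem. Related problems have been treated by recursive partitions into rectangles (Chattopadhyay *et al.* 2019; Basit *et al.* 2021) and by matrix norms (Cheung *et al.* 2025). This route calls for a reduction, a count of incidences and an estimate of what each gate costs.

Our proof needs none of this machinery. We take signs of the total weights of *blocks*, each containing one $x$-bit and a number of $y$-bits, so the case of opposite signs never arises. Switching on a block moves the point $([x],[y])$ by a step whose slope is the number of $y$-bits in the block. By the pigeonhole principle, there are many blocks of two different slopes whose weights agree in sign at every gate. We start on the parabola $[y]=[x]^2$, where the slope of the tangent is the mean of these two slopes, and alternate the two kinds of steps. Membership in $SQ_n$ then changes at every step. However, a network with $s$ gates changes its output fewer than $2^s$ times on such a walk.

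This last fact (Proposition 3.1) is a classical type of argument. It adapts the counting of changes along a chain in (Markov 1958), and it is closely related to the logarithmic bound for parity in (Wegener 1991). The idea of making weights agree in sign is already in (DasGupta and Schnitger 1996). To our knowledge, the mixed blocks and the walk along a tangent are new.

Section 2 contains the upper bound, for the same class of activation functions as in the original paper. That construction is due to DasGupta and Schnitger and is included for completeness. Section 3 contains the lower bound.

## 2 Accepting $SQ_n$ with Two Analog Gates

Following (DasGupta and Schnitger 1996), we say that $\gamma$ has the *Q-property* if it is three times continuously differentiable on some interval $[a-\delta,a+\delta]$ with $\delta>0$ and $\gamma''(a)\ne0$. Since $\sigma''=\sigma(1-\sigma)(1-2\sigma)$, the sigmoid has this property with $a=1$.

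**Theorem 2.1** *If $\gamma$ has the Q-property, then a $\gamma$-net with two gates and weights of absolute value $O(n^6)$ accepts $SQ_n$ with separation $\frac14$.*

**Proof.** Put

$$q(z)=\frac{2}{\gamma''(a)}\bigl(\gamma(a+z)-\gamma(a)-\gamma'(a)z\bigr).$$

By Taylor's theorem, there is a constant $M>0$ with $|q(z)-z^2|\le M|z|^3$ for $|z|\le\delta$. Let $L=\max\{n/\delta,\,4Mn^3\}$. The first gate computes $\gamma(a+[x]/L)$. The output gate computes

$$L^2\,q([x]/L)-[y],$$

which is an affine function of the first gate and the input bits, with coefficients $O(n^6)$. This value differs from the integer $[x]^2-[y]$ by at most $Mn^3/L\le\frac14$. Hence it is at least $-\frac14$ on $SQ_n$ and at most $-\frac34$ elsewhere, and we take $\tau=-\frac12$. ♠

## 3 A Lower Bound for Threshold Networks

The following statement completes the proof of Theorem 1.1.

**Theorem 3.1** *If a binary threshold network with $s$ gates accepts $SQ_n$, then $n<3\cdot 8^s$.*

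Fix a binary threshold network with $s$ gates. Number the gates $1,\dots,s$ so that each one reads only input bits and earlier gates. For a set $B$ of input positions, let $w_k(B)$ be the total weight of the edges leading directly from $B$ to gate $k$. The *sign pattern* of $B$ is the set $\{k : w_k(B)\ge0\}$. There are at most $2^s$ sign patterns.

**Proposition 3.1** *Let $B_1,\dots,B_r$ be disjoint sets of positions with the same sign pattern, and let $u_0$ be an input that is zero on all of them. Obtain $u_t$ from $u_{t-1}$ by setting the bits in $B_t$ to one. Then the output of the network changes fewer than $2^s$ times along $u_0,\dots,u_r$.*

**Proof.** We show by induction on $k$ that the sequence can be cut into at most $2^k$ intervals, on each of which the first $k$ gates are constant. This is trivial for $k=0$, and the case $k=s$ gives the proposition.

Consider an interval on which the first $k-1$ gates are constant. Inside it, the step from $u_{t-1}$ to $u_t$ changes the weighted sum of gate $k$ by $w_k(B_t)$. These numbers are all nonnegative or all negative, so the sum is monotone on the interval. Thus gate $k$ changes at most once there, and one further cut suffices. ♠

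**Proof of Theorem 3.1.** Let $m=2^s$, and suppose that the network accepts $SQ_n$ with $n\ge3m^3$.

*The blocks.* For $j=0,\dots,m$, a *block of type $j$* consists of one $x$-position and $4jm^2$ $y$-positions. Choose $m^2$ blocks of each type, all disjoint. They take up $(m+1)m^2$ of the $n\ge 3m^3$ positions of $x$, and $2m^5(m+1)\le4m^6$ of the $n^2\ge 9m^6$ positions of $y$. So at least $(2m-1)m^2$ positions of $x$ and $5m^6$ positions of $y$ lie outside the blocks.

There are at most $m$ sign patterns, so for each type we can pick a pattern shared by at least $m$ of its blocks. There are $m+1$ types, so two types $i<j$ receive the same pattern. Hence there are distinct blocks $B_1,\dots,B_m$ with a common sign pattern whose types alternate $j,i,j,i,\dots$

*The walk.* Put $c=(i+j)m^2$ and $d=2(j-i)m^2$. Then $B_t$ has $2c+d$ positions in $y$ for odd $t$, and $2c-d$ for even $t$. Since $c\le(2m-1)m^2$ and $c^2<4m^6$, there is an input $u_0$ with $[x]=c$ and $[y]=c^2$ that is zero on all blocks.

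Switch on $B_1,\dots,B_m$ in turn to obtain $u_1,\dots,u_m$. At $u_t$ we have $[x]=c+t$, while $[y]$ equals $c^2+2ct$ for even $t$ and $c^2+2ct+d$ for odd $t$. Therefore

$$[x]^2-[y]=\begin{cases}t^2 & \text{if $t$ is even,}\\ t^2-d & \text{if $t$ is odd.}\end{cases}$$

As $t^2\le m^2<d$, the input $u_t$ belongs to $SQ_n$ exactly when $t$ is even. So the output changes $m=2^s$ times along $u_0,\dots,u_m$, contradicting Proposition 3.1. ♠

**Remark 3.1** *The proof never uses that a gate depends linearly on earlier gates. Theorem 3.1 therefore remains true if the threshold of each gate is an arbitrary function of the outputs of all earlier gates.*
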